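# RELEVANCE-AWARE PRIORITY LEARNING BY COUPLING: ONLY THE WINNERS MATTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret guarantee for Relevance-Aware Priority-UCB, an algorithm that admits devices to a resource governed by an unknown priority order. The existing proof connects the true and estimated orders by adjacent swaps and computes the effect of each swap. We instead apply both orders to the same set of active devices. If they choose different winners, those two winners form an inverted pair, and the algorithm's certificate already accounts for that pair. This observation replaces the entire sensitivity analysis. It yields the regret theorem under the original assumptions, with the tolerance term halved. We also derive the accompanying bound on the number of probes. The only external result used is Ville's inequality.

## 1 INTRODUCTION

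Optimistic bandit algorithms are usually analyzed by charging the regret of each round to the uncertainty in what the learner observes (Auer et al., 2002). Competition for a shared resource complicates this accounting. The learner chooses a set of contenders, and an unknown priority order determines which of them produces the reward.

The paper *Ex-Ante Admission with Stochastic Priority Competition: Learning What Matters* (Anonymous, 2027), which we call the source, addresses this difficulty with Relevance-Aware Priority-UCB. The algorithm assigns a weight to each unresolved pair of devices and probes only when the total weight exceeds a tolerance. Its main guarantee, Theorem 6 of the source, bounds regret by the number of probes, the accumulated tolerance, and a reward-learning term.

The problem-specific part of that proof shows that a sum over pairs controls the loss of an entire admission set. It has four stages:

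- a product-form calculation for one adjacent swap (Appendix C.1 there);
- a bubble-sort path between two permutations (C.3–C.4);
- a certificate that is uniform over admission sets, linear extensions, and plausible rewards (E.2);
- a regret decomposition that applies this certificate at two different reward vectors (E.3).

Yet each slot serves at most one device. This suggests the question: *can two priority orders be compared by looking only at the devices they serve?*

They can, and a counting argument of a few lines then replaces all four stages. The remaining ingredients, confidence bounds and a likelihood-ratio test, are standard and shared with the source. We prove what we need about them. Appendix A discusses earlier work and the origin of each idea.

This note makes three contributions. *1)* We bound the loss from misordering by a coupling, with the optimal constant (Lemma 1). *2)* We deduce the source's Theorem 6 for the unchanged algorithm, with the coefficient of the tolerance reduced from 2 to 1 (Theorem 1). *3)* We recover its Theorem 7 on probe complexity, using a finite sum in place of the stopping-time analysis (Theorem 2).

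## 2 System Model and Problem Formulation

There are $M$ devices and $T$ slots. Device $i$ has an unknown mean reward $\theta_i\in[0,1]$ and a known gate probability $\gamma_i\in(0,1)$. The priority order $\pi$ is fixed and unknown. We write $\mathrm{top}_\pi(S)$ for the highest-priority member of $S\subseteq[M]$. We set $\mathrm{top}_\pi(\emptyset)=0$, and give every reward vector $x$ the extra coordinate $x_0=0$.

In slot $t$ the controller sees $p_t\in[0,1]^M$ and admits a set $A_t$. Let $\mathcal H_t$ contain everything up to and including this choice, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Given $\mathcal H_t$, device $i$ has demand with probability $p_{i,t}$ and passes its gate with probability $\gamma_i$, all independently. Let $Z_t$ be the set of devices that do both, and put $a_{i,t}=p_{i,t}\gamma_i$. The served device is

$$I_t=\mathrm{top}_\pi(A_t\cap Z_t).$$

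The controller observes the demands in $A_t$, the index $I_t$, and, if $I_t\neq0$, a reward $\theta_{I_t}+\eta_t$. The noise is conditionally $\sigma$-sub-Gaussian with $\sigma>0$: $\mathbb E[e^{\lambda\eta_t}\mid\mathcal H_t,I_t]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Regret Benchmark.** The value of a set $A$ under order $\pi$ and reward vector $x$ is

$$F_t(A;\pi,x)=\mathbb E_t\big[x_{\mathrm{top}_\pi(A\cap Z_t)}\big].$$

Let $A_t^\star$ maximize $F_t(\cdot\,;\pi,\theta)$. The regret is $R_T=\sum_{t=1}^T r_t$, where

$$r_t=F_t(A_t^\star;\pi,\theta)-F_t(A_t;\pi,\theta)\in[0,1].$$

## 3 Decision Sensitivity by Coupling

Let $\mathrm{Inv}(\pi,\hat\pi)$ be the set of unordered pairs that $\pi$ and $\hat\pi$ rank differently. Following the source, put

$$d_t(\pi,\hat\pi;x)=\sum_{\{u,v\}\in\mathrm{Inv}(\pi,\hat\pi)}a_{u,t}\,a_{v,t}\,|x_u-x_v|.$$

**Lemma 1 (Comparison of winners).** *For all orders $\pi,\hat\pi$, all $x\in\mathbb R^M$, and all $A,A'\subseteq[M]$,*

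$$F_t(A;\pi,x)-F_t(A';\pi,x)\le F_t(A;\hat\pi,x)-F_t(A';\hat\pi,x)+d_t(\pi,\hat\pi;x).$$

Thus a set that is optimal under $\hat\pi$ loses at most $d_t$ under $\pi$. The source's Theorem 4 gives $2d_t$. Appendix B proves the lemma and shows that the coefficient 1 cannot be lowered.

## 4 The Relevance-Aware Algorithm

We restate Algorithm 2 of the source. Its inputs are $\delta_\pi,\delta_\theta\in(0,1)$ and tolerances $\varepsilon_t\ge0$. The tolerances are predictable, meaning that $\varepsilon_t$ is determined before $A_t$ is chosen.

**Reward Intervals.** Put $\Lambda=\log(4MT/\delta_\theta)$ and $\beta(n)=\sigma\sqrt{2\Lambda/n}$. Let $N_i(t)$ count the rewards received from device $i$ before slot $t$, and let $\hat\theta_i(t)$ be their mean. Define

$$L_i(t)=\max\{0,\hat\theta_i(t)-\beta(N_i(t))\},\qquad U_i(t)=\min\{1,\hat\theta_i(t)+\beta(N_i(t))\},$$

with $[L_i(t),U_i(t)]=[0,1]$ when $N_i(t)=0$.

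**Priority Tests.** Probing a pair $e=\{i,j\}$ means admitting exactly these two devices. If both have demand, the outcomes $I_t=i,j,0$ have the following probabilities under the two possible orders:

$$P^{i\succ j}=\big(\gamma_i,\ (1-\gamma_i)\gamma_j,\ (1-\gamma_i)(1-\gamma_j)\big),$$

$$P^{j\succ i}=\big((1-\gamma_j)\gamma_i,\ \gamma_j,\ (1-\gamma_i)(1-\gamma_j)\big).$$

A statistic $Y_{ij}=-Y_{ji}$ starts at zero. Each probe of $e$ in which both devices have demand adds $\log\big(P^{i\succ j}(I_t)/P^{j\succ i}(I_t)\big)$ to it. The relation $i\succ j$ is accepted once $Y_{ij}\ge b_e:=\log(2/\delta_e)$, where the fixed budgets $\delta_e>0$ satisfy $\sum_e\delta_e\le\delta_\pi$.

Let $\mathcal P_t$ be the transitive closure of the relations accepted before slot $t$, and let $\mathcal U_t$ be its set of incomparable pairs. Only such pairs are probed, so $\mathcal P_t$ is always a partial order.

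**Certificate and Admission Rule.** For $e=\{i,j\}$ define the relevance and the information rate

$$c_e(t)=a_{i,t}a_{j,t}\max\{U_i(t)-L_j(t),\,U_j(t)-L_i(t)\},$$

$$J_e(t)=p_{i,t}p_{j,t}\min\{D_{\rm KL}(P^{i\succ j}\|P^{j\succ i}),\,D_{\rm KL}(P^{j\succ i}\|P^{i\succ j})\}.$$

The certificate is $B_t=\sum_{e\in\mathcal U_t}c_e(t)$.

- If $B_t>\varepsilon_t$, the algorithm *probes* a pair $e\in\mathcal U_t$ maximizing $c_e(t)J_e(t)$.
- Otherwise it *exploits*: it takes any linear extension $\hat\pi_t$ of $\mathcal P_t$ and admits a maximizer of $F_t(\cdot\,;\hat\pi_t,U(t))$.

The source finds this maximizer by scanning $\hat\pi_t$ from the bottom. Admitting $i$ above a set of value $v$ gives value $a_{i,t}U_i(t)+(1-a_{i,t})v$, and omitting it gives $v$. Both are nondecreasing in $v$, so keeping the better option at each step is optimal by induction.

## 5 Performance Analysis

Let $N_T^{\rm probe}$ denote the number of probing slots.

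**Theorem 1 (Regret).** *For every predictable tolerance sequence,*

$$\mathbb E[R_T]\le\mathbb E[N_T^{\rm probe}]+\mathbb E\sum_{t=1}^T\varepsilon_t+M+4\sigma\sqrt{2MT\log\frac{4MT}{\delta_\theta}}+\frac T2(\delta_\pi+\delta_\theta).$$

*In particular, if $\delta_\pi=\delta_\theta=1/T$ and $\varepsilon_t$ is $c_\varepsilon/\sqrt t$ or $c_\varepsilon\sqrt{M/t}$, then $\mathbb E[R_T]\le\mathbb E[N_T^{\rm probe}]+\widetilde O(\sqrt{MT})$.*

This implies the source's Theorem 6 with $C=4\sqrt2$. The expectation on the tolerance sum matters only when the tolerances are random. The proof is in Appendices C.1–C.2. The next result, proved in Appendix C.3, controls the first term.

**Theorem 2 (Probe complexity).** *Let the tolerances be deterministic and nonincreasing. Fix $t_0$ and nonnegative constants $\bar c_e,\bar s_e,\underline J_e$. Suppose that on an event $\mathcal G$ of probability at least $1-\delta$, every pair $e$ and slot $t\ge t_0$ satisfy*

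$$c_e(t)\le\bar c_e,\qquad c_e(t)J_e(t)\le\bar s_e,\qquad J_e(t)\ge\underline J_e>0.$$

*Let $D$ be any set of pairs such that*

$$\sum_{e\in D}\bar c_e+\Big(\max_{e\in D}\bar s_e\Big)\sum_{e\notin D}\frac1{\underline J_e}\le\varepsilon_T,\tag{1}$$

*where an empty maximum is zero. Then, with $\kappa_e=-\log(1-\max_{i\in e}\gamma_i)$,*

$$\mathbb E[N_T^{\rm probe}]\le t_0+\sum_{e\notin D}\frac{b_e+\kappa_e}{\underline J_e}+\delta T.$$

With equal budgets $\delta_e=\delta_\pi/\binom M2$ and $\delta_\pi\ge\delta/T$, each summand is $O\big(\log(\binom M2T/\delta)/\underline J_e\big)$. Minimizing over $D$ gives the source's Theorem 7. As in its Appendix B.3, the implied constant depends on how close the gate probabilities are to one. Monotonicity of the tolerances is also assumed there (Appendix E.6).

## 6 Conclusion

A wrong priority order changes the outcome of a slot only by replacing one winner with another. Those two devices are both active and are ranked differently by the two orders. This explains the form of the pairwise certificate, and it reduces the regret theorem to the usual analysis of optimism.

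## A Related Work

**Random consideration sets.** Choosing the top member of a random subset is the choice rule of Manzini & Mariotti (2014). Gallego & Li (2024) study its estimation and assortment optimization. Lu (2024) gives revenue perturbation bounds for this model. We know that paper only through the source's description and have not compared its proofs with ours.

**Rankings and bandits.** The quantity $d_t$ is a weighted Kendall distance of the kind studied by Kumar & Vassilvitskii (2010). Maintaining a partial order and charging regret to unresolved pairs appears in TopRank (Lattimore et al., 2018), where the learner controls the ranking. Charging confidence widths to the arms actually observed is standard, and Liu et al. (2023) call it triggering-probability equivalence.

**Positioning of this note.** The closest work is the source, whose proof is the only earlier one we know. The model, algorithm, certificate, and form of both theorems are due to it. So are the example in Appendix B.2 and the screening step in Appendix C.3. The sequential test and its drift argument go back to Wald (1945), and coupling through common randomness is classical. Our contribution is the comparison of winners in Lemma 1, including the cancellation that gives the optimal constant, and the shorter regret proof that results.

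## B Proofs for Decision Sensitivity

### B.1 Proof of Lemma 1

Fix a realization of $Z_t$. Let $i,j$ be the top members of $A\cap Z_t$ under $\pi,\hat\pi$ respectively, and let $k,l$ be those of $A'\cap Z_t$. We claim that

$$(x_i-x_j)-(x_k-x_l)\le\sum_{\{u,v\}\in\mathrm{Inv}(\pi,\hat\pi)}\mathbf 1\{u,v\in Z_t\}\,|x_u-x_v|.\tag{2}$$

If $i\ne j$, then both lie in $A\cap Z_t$, with $i\succ_\pi j$ and $j\succ_{\hat\pi}i$. Hence $|x_i-x_j|$ is a summand on the right. The same holds for $k,l$.

If these are the same summand, then $i=k$ and $j=l$, because $i$ and $k$ are each the $\pi$-higher member of the pair. The left side of (2) is then zero. Otherwise, each nonzero difference on the left is covered by its own summand. This proves (2).

Taking $\mathbb E_t$ and using $\Pr(u,v\in Z_t\mid\mathcal H_t)=a_{u,t}a_{v,t}$ gives the lemma. □

### B.2 Optimality of the Constant

This example is not needed for the theorems. Take two devices with activation probabilities $a_1,a_2\in(0,1)$ and rewards $x=(1,s)$, where $0<s<a_1$. Let $\hat\pi$ rank device 1 first and let $\pi$ rank it last.

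The unique optimal set under $\hat\pi$ is $\{1,2\}$. Under $\pi$, this set earns $a_2(a_1-s)$ less than $\{1\}$. Since $d_t=a_1a_2(1-s)$, the ratio of the loss to $d_t$ tends to 1 as $s\to0$.

## C Proofs for the Performance Guarantees

### C.1 Confidence Bounds

Call slot $t$ *valid* if $\pi$ extends $\mathcal P_t$ and $\theta_i\in[L_i(t),U_i(t)]$ for every $i$. Validity is $\mathcal H_t$-measurable. We show that

$$\Pr(\text{some slot is invalid})\le(\delta_\pi+\delta_\theta)/2.\tag{3}$$

We use Ville's inequality (Ville, 1939): *a nonnegative supermartingale that starts at 1 ever reaches a level $c>0$ with probability at most $1/c$.*

**Priorities.** Suppose $i\succ_\pi j$ and write $e=\{i,j\}$. Each update multiplies $\exp(Y_{ji})$ by $P^{j\succ i}(I_t)/P^{i\succ j}(I_t)$. This factor has conditional mean 1, since $I_t$ then has law $P^{i\succ j}$. So $\exp(Y_{ji})$ is a martingale, and the false relation $j\succ i$ is accepted with probability at most $\exp(-b_e)=\delta_e/2$. Summing over pairs gives at most $\delta_\pi/2$.

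**Rewards.** Let $S_i(t)=\sum_{s<t}\eta_s\mathbf 1\{I_s=i\}$. For each real $\lambda$, the noise assumption makes

$$\exp\big(\lambda S_i(t)-\lambda^2\sigma^2N_i(t)/2\big)$$

a supermartingale. If $\theta_i\notin[L_i(t),U_i(t)]$, then $n=N_i(t)\in[T]$ and $|S_i(t)|>\sigma\sqrt{2\Lambda n}$. For one of the two values $\lambda=\pm\sigma^{-1}\sqrt{2\Lambda/n}$, the supermartingale then exceeds $e^{2\Lambda-\Lambda}=e^{\Lambda}$. A union bound over $i$, $n$, and the sign gives probability at most $2MTe^{-\Lambda}=\delta_\theta/2$. This proves (3).

### C.2 Proof of Theorem 1

**One Slot.** Let $t$ be a valid exploitation slot, and write $U=U(t)$. Both $\pi$ and $\hat\pi_t$ extend $\mathcal P_t$, so their inverted pairs lie in $\mathcal U_t$. Since $L_i(t)\le U_i(t)$ for all $i$, it follows that $d_t(\pi,\hat\pi_t;U)\le B_t\le\varepsilon_t$. The set $A_t$ is optimal for $(\hat\pi_t,U)$, so $\theta\le U$ and Lemma 1 give

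$$F_t(A_t^\star;\pi,\theta)\le F_t(A_t^\star;\pi,U)\le F_t(A_t;\pi,U)+\varepsilon_t.$$

Subtracting $F_t(A_t;\pi,\theta)$ yields $r_t\le\varepsilon_t+\mathbb E_t[U_{I_t}-\theta_{I_t}]$.

In any slot with $I_t\ne0$, put $n_t=N_{I_t}(t)$, and set $w_t=1$ if $n_t=0$ and $w_t=2\beta(n_t)$ otherwise. Set $w_t=0$ if $I_t=0$. In a valid slot, $U_{I_t}-\theta_{I_t}\le w_t$. Since $r_t\le1$ and $w_t\ge0$, every slot therefore satisfies

$$r_t\le\mathbf 1\{t\text{ probes}\}+\mathbf 1\{t\text{ is invalid}\}+\varepsilon_t+\mathbb E_t[w_t].\tag{4}$$

**Summing over Slots.** Each value of $n_t$ occurs at most once per device. Hence at most $M$ slots have $n_t=0$, and the $k$-th smallest positive $n_t$, counted with multiplicity, is at least $k/M$. On every sample path,

$$\sum_{t=1}^T w_t\le M+2\sigma\sqrt{2\Lambda}\sum_{k=1}^T\sqrt{M/k}\le M+4\sigma\sqrt{2MT\Lambda}.\tag{5}$$

Sum (4) over $t$, take expectations, and apply (3) and (5). This gives the stated bound. The two special cases follow from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

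### C.3 Proof of Theorem 2

**Information Spent on One Pair.** Let $e=\{i,j\}$ with $i\succ_\pi j$, and put

$$Q_e=\sum_{t=1}^TJ_e(t)\,\mathbf 1\{e\text{ is probed in slot }t\}.$$

In a slot that probes $e$, the increment of $Y_{ij}$ has conditional mean $p_{i,t}p_{j,t}D_{\rm KL}(P^{i\succ j}\|P^{j\succ i})\ge J_e(t)$. In other slots the increment is zero. The statistic is updated only while it is below $b_e$, and each increment is at most $\kappa_e$. Consequently,

$$\mathbb E[Q_e]\le\mathbb E[\,Y_{ij}\text{ after slot }T\,]\le b_e+\kappa_e.\tag{6}$$

**Screening.** Work on $\mathcal G$, and suppose a pair in $D$ is probed in a slot $t\ge t_0$. That pair has the largest score, so every $f\in\mathcal U_t\setminus D$ satisfies $c_f(t)\le(\max_{e\in D}\bar s_e)/\underline J_f$. Every $f\in D$ satisfies $c_f(t)\le\bar c_f$. Condition (1) now gives $B_t\le\varepsilon_T\le\varepsilon_t$, which contradicts the decision to probe.

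Thus no pair in $D$ is probed from slot $t_0$ onward, and on $\mathcal G$,

$$N_T^{\rm probe}\le t_0+\sum_{e\notin D}Q_e/\underline J_e.$$

Off $\mathcal G$ we have $N_T^{\rm probe}\le T$. Since each $Q_e$ is nonnegative, taking expectations and applying (6) proves the theorem. □
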